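# Agnostic Learning from a Consistency Oracle: The Exact Base of the Exponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that our only access to a class $F$ of VC dimension $d$ is a test of whether a sample is consistent with it. We determine how many tests are needed to learn, under an arbitrary distribution, to error $\alpha\,\mathbf{er}_P(F)+\beta$. For every $\alpha\ge1$ and $0<\beta<1/2$ the answer is

$$\left(\frac{\alpha}{\alpha-1+2\beta}\right)^{d},$$

up to a factor polynomial in $d$ and $1/\beta$. In particular, a $\beta$-weak agnostic learner costs $(2\beta)^{-d}$ tests. The algorithm boosts a predictor obtained from a critical branching process. It needs only yes/no answers, while the lower bound holds even if the oracle returns consistent hypotheses. We also show that a learner whose output must lie in $F$ pays an exponent of about $d/\alpha$ on $1/\beta$. For half-spaces we attain the displayed bound in running time, with a half-space as output.

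## 1 Introduction

For many hypothesis classes it is easy to decide whether a sample can be classified perfectly, and hard to minimize the number of mistakes when it cannot. Ben-David, Long and Mansour [5] connected the two tasks in two steps. First, they used an algorithm for the consistency problem to build a *$\beta$-weak agnostic learner*, one whose error is at most $\mathbf{er}_P(F)+\beta$. This takes $\exp(O(d/\beta^2))$ consistency tests, where $d$ is the VC dimension. Second, they boosted that learner, so that the exponential cost does not grow with the final accuracy.

The accuracy attainable in the second step is now well understood. Gavinsky [11] reached a constant multiple of $\mathbf{er}_P(F)$, and Feldman [10] reached the optimal $\mathbf{er}_P(F)/(1-2\beta)+\epsilon$. We ask about the cost of the whole reduction. How many consistency tests does a given agnostic guarantee require?

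For the guarantee $\alpha\,\mathbf{er}_P(F)+\beta$, let

$$\theta=1-\frac{1-2\beta}{\alpha}.$$

We show that $\theta^{-d}$ tests are necessary and sufficient, up to a fixed polynomial in $d$ and $1/\beta$ (Theorems 2 and 3). For example, additive error $0.1$ costs $5^d$ tests. Error $2\,\mathbf{er}_P(F)+\epsilon$ costs $2^d$ tests when $\epsilon\le 1/d$.

Three earlier methods give upper bounds.

- Listing the realizable labelings of an unlabeled sample, as in Hopkins et al. [12], gives a $\beta$-weak learner with about $(O(\log(1/\beta))/\beta)^d$ tests.
- Drawing subsamples until one is free of noise, an idea of Kearns and Li [14], can be combined with boosting to give $\exp(O(d/\alpha))$ for $\alpha\ge2$.
- Diakonikolas, Kane and Manurangsi [9] turn an efficient online learner for margin half-spaces with mistake bound $M$ into a $(1+\delta)$-approximate agnostic learner, at a cost of $(1/\delta)^{O(M)}$ for small $\delta$.

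The first two do not identify the base of the exponential. The third is closest in form to our bound, but it needs a mistake bound, which may be infinite even when $d=1$. Yes/no consistency oracles have also been studied for realizable PAC learning [8] and for agnostic online learning [4]. We know of no earlier matching bounds for the present problem.

Our algorithm grows a population of consistent samples, one example at a time. If some $f\in F$ has correlation $\rho$ with the labels, then $2/(1+\rho)$ children per sample are just enough to keep a noise-free line of descent alive. If the labels are random, Sauer's lemma bounds the expected size of generation $j$ by $\sum_{i\le d}\binom ji/(1+\rho)^j$. This never exceeds $\rho^{-d}$, and it eventually tends to zero. So the two cases can be told apart at cost $\rho^{-d}$, and known techniques turn such a test into a learner at polynomial extra cost.

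The same search gives two results on *proper* learners, whose output belongs to $F$. For general classes, their cost has an exponent of about $d/\alpha$ on $1/\beta$ (Theorem 4). Hence the weak dependence on accuracy that motivated boosting in [5] cannot be obtained by any proper reduction. For half-spaces, a proper learner runs in time $\theta^{-d}$ times a polynomial (Theorem 5).

Our lower bounds concern oracle algorithms, and do not limit algorithms that exploit the structure of a particular class. Also, the hypothesis of Theorem 2 calls the oracle when it predicts, which the lower bound allows. We do not know whether the base $1/\theta$ can be attained in general by a hypothesis that is evaluated in polynomial time.

## 2 Preliminaries

Let $F$ be a nonempty class of functions from $X$ to $\{-1,1\}$, of VC dimension at most $d$, where $d\geq 1$. For a distribution $P$ on $X\times\{-1,1\}$, write $\mathbf{er}_P(h)=\Pr_P(h(x)\ne y)$ and $\mathbf{er}_P(F)=\inf_{f\in F}\mathbf{er}_P(f)$. We make the usual measurability assumptions, and set $\mathrm{sign}(0)=1$.

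A sample is *realizable* if some member of $F$ labels all of it correctly. A *decision oracle* reports whether a given sample is realizable. A *search oracle* returns a consistent member of $F$, or NO if there is none.

**Definition 1.** *Let $\alpha\ge1$ and $0<\beta<1/2$. An $(\alpha,\beta)$-learner is given $d$, an oracle for $F$, and a number of examples from $P$ that is bounded by a function of $d,\alpha,\beta$. For every $F$, every oracle for $F$ and every $P$, with probability at least $1/2$ it outputs $h$ with*

$$\mathbf{er}_P(h)\le\alpha\,\mathbf{er}_P(F)+\beta .$$

*The hypothesis is a deterministic program that may call the oracle. The learner has* cost $q$ *if training makes at most $q$ calls, and so does each evaluation of $h$. It is* proper *if it outputs a member of $F$ explicitly.*

In time bounds we charge one unit for an oracle call, an example, a biased coin, an arithmetic operation, or an evaluation of a function returned by the oracle.

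**Notation:** Throughout, $\theta=1-(1-2\beta)/\alpha$, so that $2\beta\le\theta<1$. By Sauer's lemma [18], the number of realizable labelings of any $j$ points is at most

$$\Phi_d(j)=\sum_{i\le d}\binom ji\le t^{-d}(1+t)^j\qquad\text{for every }0<t\le1. \tag{1}$$

Since $\beta/(d\alpha)\le\theta/(2d)$ and $(1-\frac1{2d})^d\ge\frac12$, we also have

$$t\ge\theta-\frac{\beta}{d\alpha}\quad\Longrightarrow\quad t\ge\beta\ \text{ and }\ t^{-d}\le2\theta^{-d}. \tag{2}$$

## 3 A Weak Learner from a Branching Search

All our algorithms use the following procedure, which is in the spirit of the "go with the winners" method of Aldous and Vazirani [1].

The procedure has parameters $p\in(0,1]$, a depth $n$ and a cap $M$. Put $L=\lceil n/p\rceil$ and $\lambda=1/(pL)\le1/n$. The input is an array of examples $z_{j,i}$ with $1\le j\le n$ and $1\le i\le L$.

Consider the tree of sequences $\sigma\in\{1,\dots,L\}^j$, $0\le j\le n$. Node $\sigma$ carries the sample

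$$S_\sigma=(z_{1,\sigma_1},\dots,z_{j,\sigma_j}).$$

Each node other than the root has an independent coin that shows heads with probability $\lambda$. A node is *kept* if all coins on its path from the root, including its own, show heads. It is *live* if it is kept and its sample is realizable. Ancestors of live nodes are live.

The *branching search* explores the live nodes depth first, tossing coins as they are needed. It *accepts* as soon as it has found either $M$ live nodes or a live node of depth $n$. If it runs out of live nodes first, it rejects. It uses at most $LM$ coins and at most $LM$ oracle calls.

**Lemma 1.** *Suppose that the entries of the array are drawn independently from $Q$.*

*(a) If some $f\in F$ has $\mathbf{er}_Q(f)\le1-p$, the search accepts with probability at least $1/(6n)$.*

*(b) Let $B$ be a set of samples, and let $\pi_j$ be the probability that $j$ independent examples from $Q$ form a member of $B$. Suppose that*

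$$\pi_j\le Ap^j\ \ (0\le j\le n),\qquad \pi_n\le\frac{p^n}{24n},\qquad M=\lceil24n(n+1)A\rceil. \tag{3}$$

*Then the probability that the search accepts and every live node it finds has its sample in $B$ is at most $1/(12n)$.*

*Proof.* (a) By thinning the entries that $f$ labels correctly, we can *mark* each entry independently with probability exactly $p$, so that $f$ is correct on all marked entries. Call a node of depth $n$ *good* if it is kept and all entries of its sample are marked. The number $Z$ of good nodes has $\mathbf EZ=(L\lambda p)^n=1$.

Condition on a fixed node $\sigma$ being good. Let $\sigma'$ be a node of depth $n$ whose longest common prefix with $\sigma$ has length $k$. To be good, $\sigma'$ needs $n-k$ further heads, and a further mark in each row $j>k$ with $\sigma'_j\ne\sigma_j$. The expected number of good $\sigma'$ with this value of $k$ is therefore at most

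$$\big[\lambda(1+(L-1)p)\big]^{n-k}\le(1+\lambda)^n\le e.$$

Hence $\mathbf EZ^2\le e(n+1)\le6n$, and $\Pr(Z>0)\ge(\mathbf EZ)^2/\mathbf EZ^2\ge1/(6n)$. A good node is live, so the search accepts whenever $Z>0$.

(b) The expected number of kept nodes of depth $j$ with sample in $B$ is $(L\lambda)^j\pi_j=\pi_j/p^j$. By Markov's inequality, the probability that the whole tree has at least $M$ such nodes is at most $1/(24n)$. The probability that it has one at depth $n$ is also at most $1/(24n)$. The event in (b) implies one of these two events. $\square$

Although the search may visit exponentially many nodes, it reads only $nL$ examples. We can therefore convert it into a predictor with inverse polynomial advantage. The conversion is the hybrid argument of Kothari and Livni [16] and Vadhan [19].

**Theorem 1.** *For every $0<\rho<1$ there are an integer $n=O((d/\rho)\ln(2/\rho))$ and a randomized algorithm with the following properties. Given a decision oracle and at most $2n^2$ examples from $Q$, it outputs $h:X\to\{-1,0,1\}$. Producing $h$ and evaluating it each take time $\rho^{-d}\,\mathrm{poly}(n)$. If some $f\in F$ has $\mathbf{er}_Q(f)\le(1-\rho)/2$, then*

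$$\mathbf E_h\,\mathbf E_{(x,y)\sim Q}[y\,h(x)]\ge\gamma:=\frac1{12n^3}.$$

*Proof.* Let $p=(1+\rho)/2$. Let $Q_0$ draw $x$ as $Q$ does and label it with a fair coin. Apply Lemma 1(b) to $Q_0$, with $B$ the set of all realizable samples. Then $\pi_j\le2^{-j}\Phi_d(j)$. Using (1) first with $t=\rho$ and then with $t=\rho/2$ gives

$$\pi_j\le\rho^{-d}p^j,\qquad \frac{\pi_n}{p^n}\le\Big(\frac2\rho\Big)^d\Big(\frac{1+\rho/2}{1+\rho}\Big)^n\le\Big(\frac2\rho\Big)^de^{-\rho n/4}.$$

So (3) holds with $A=\rho^{-d}$ and an $n$ of the stated order. The search then accepts with probability at most $1/(12n)$ under $Q_0$. By Lemma 1(a), it accepts with probability at least $1/(6n)$ under $Q$.

Order the $N=nL\le2n^2$ positions of the array. Let $a_i$ be the probability of acceptance when the first $i$ entries come from $Q$ and the others from $Q_0$. We have shown that $a_N-a_0\ge1/(12n)$.

The algorithm picks $i$ uniformly from $\{1,\dots,N\}$. It fills the positions before $i$ from $Q$ and those after $i$ from $Q_0$, and stores $LM$ coin tosses for the search to use in order. Let $T(x,s)\in\{0,1\}$ indicate acceptance when $(x,s)$ is placed in position $i$. The output is

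$$h(x)=T(x,1)-T(x,-1).$$

For both values of $y$,

$$y\,h(x)=2\Big(T(x,y)-\frac{T(x,1)+T(x,-1)}2\Big).$$

Given $i$, the right side has expectation $2(a_i-a_{i-1})$. Its average over $i$ is $2(a_N-a_0)/N\ge1/(12n^3)$. $\square$

## 4 Boosting the Weak Learner

To preserve the base of the exponential, boosting must not lose even a constant factor in the error ratio. We use the potential of Kalai and Kanade [13] together with the balancing step of [10, 13], which offers the negation of the current classifier as an extra weak hypothesis. That balancing gives the optimal ratio is due to Feldman [10, Theorem 3.5]. We include the argument because we need the joint dependence on $\alpha$ and $\beta$.

**Theorem 2.** *For every $\alpha\ge1$ and $0<\beta<1/2$ there is an $(\alpha,\beta)$-learner that uses only a decision oracle. It succeeds with probability $1-\delta$ from $\mathrm{poly}(d,1/\beta,\ln(1/\delta))$ examples. Training and each evaluation of its hypothesis take time*

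$$\theta^{-d}\,\mathrm{poly}(d,1/\beta,\ln(1/\delta)).$$

*The polynomials do not depend on $\alpha$.*

*Proof.* Let $\tau=\beta/(2d)$ and $\rho=\theta-2\tau/\alpha$. By (2), $\rho\ge\beta$ and $\rho^{-d}\le2\theta^{-d}$. Moreover,

$$\alpha(1-\rho)=1-2\beta+2\tau. \tag{4}$$

Take $\gamma$ from Theorem 1 for this $\rho$, and let $\kappa=\min\{2\tau,\beta\gamma/4\}$.

The algorithm maintains a function $g:X\to\mathbf R$, initially zero. Define

$$H=\mathrm{sign}(g),\qquad\mu(x,y)=\min\{1,e^{-yg(x)}\},\qquad W=\mathbf E_P[\mu].$$

Let $Q$ have density $\mu/W$ with respect to $P$, and let $\mathrm{adv}(h)=\mathbf E_P[\mu(x,y)\,y\,h(x)]$. Each round has three steps.

1. Estimate $W$ to within $\beta/4$. If the estimate is at most $3\beta/4$, output $H$.
2. Run the algorithm of Theorem 1 repeatedly on $Q$. The *candidates* are its outputs and $-H$. Estimate $\mathrm{adv}$ for each candidate to within $\kappa/4$. If all estimates are below $3\kappa/4$, output $H$.
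3. Otherwise take a candidate $h$ with the largest estimate, and replace $g$ by $g+(\kappa/2)h$.

We allow at most $R=\lfloor8/\kappa^2\rfloor+1$ rounds.

If the estimate in step 1 is accurate, then $W\ge\beta/2$ in step 2, so $Q$ can be sampled by rejection. Suppose that $Q$ satisfies the condition of Theorem 1. Since correlations are at most 1, each run gives $\mathbf E_Q[yh(x)]\ge\gamma/2$ with probability at least $\gamma/2$. We use $O(\gamma^{-1}\ln(R/\delta))$ runs per round, and polynomial budgets for estimation and rejection sampling. By Hoeffding's inequality and a union bound, with probability $1-\delta$ the following hold in every round:

- all estimates are accurate and no budget is exceeded;
- if $Q$ satisfies the condition of Theorem 1, some run has correlation at least $\gamma/2$.

Assume this from now on.

We first show that the algorithm stops. Let $\phi(z)=1-z$ for $z\le0$ and $\phi(z)=e^{-z}$ for $z>0$. The potential $\mathbf E_P[\phi(yg(x))]$ is nonnegative and starts at 1. The derivative $\phi'$ is 1-Lipschitz, and $\mu=-\phi'(yg(x))$. So step 3 lowers the potential by at least

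$$\frac\kappa2\,\mathrm{adv}(h)-\frac{\kappa^2}8\ge\frac{\kappa^2}8 .$$

An output is therefore produced within $R$ rounds.

Next we bound its error. Since $\mu=1$ wherever $H(x)\ne y$,

$$\mathbf{er}_P(H)\le W\qquad\text{and}\qquad\mathrm{adv}(-H)=2\,\mathbf{er}_P(H)-W.$$

If the algorithm stops in step 1, then $\mathbf{er}_P(H)\le W\le\beta$. If it stops in step 2, every candidate has advantage below $\kappa$. Applied to $-H$, this gives

$$\mathbf{er}_P(H)<W/2+\tau.$$

A run with correlation at least $\gamma/2$ would have advantage at least $W\gamma/2\ge\kappa$, so there was no such run. Hence every $f\in F$ has $\mathbf{er}_Q(f)>(1-\rho)/2$. As $\mu\le1$, we have $\mathbf{er}_P(f)\ge W\,\mathbf{er}_Q(f)$. By (4) and $W\le1$,

$$\alpha\,\mathbf{er}_P(F)\ge\frac W2-W(\beta-\tau)\ge\frac W2+\tau-\beta>\mathbf{er}_P(H)-\beta .$$

Finally, each weak hypothesis consists of stored examples and coins, and does not refer to earlier weak hypotheses. One evaluation of $g$ thus takes at most $2R$ branching searches. The whole algorithm makes polynomially many evaluations of $g$ and of candidates, which gives the time bound. $\square$

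**Corollary 1.** *With a decision oracle, error $\mathbf{er}_P(F)+\beta$ is attainable in time $(2\beta)^{-d}\,\mathrm{poly}(d,1/\beta)$. For every $\alpha>1$, error $\alpha\,\mathbf{er}_P(F)+\epsilon$ is attainable in time $(\alpha/(\alpha-1))^d\,\mathrm{poly}(d,1/\epsilon)$.*

These proofs apply unchanged to partial concept classes [2], with an undefined value counted as an error. Indeed, the realizable labelings of any $j$ points form an ordinary class of VC dimension at most $d$, so (1) still holds.

## 5 A Matching Lower Bound

We hide one good hypothesis among useless ones that can fit any $d-1$ positive examples. The oracle discloses it only when the learner names $d$ of its positive points at once.

**Theorem 3.** *Every $(\alpha,\beta)$-learner over the domain $\mathbf N$, even with a search oracle and unlimited computation, has cost*

$$q\ge\frac{(1-2\beta)\,\theta}{33\,d}\;\theta^{-d}.$$

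*Proof.* Put

$$r=\theta+\frac{\theta(1-\theta)}d,\qquad a=\frac{\theta(1-2\beta)}{2d}.$$

Then $r<1$, $r^d\le e\theta^d$, and $\alpha(1-r)/2+\beta=1/2-a$.

For a large integer $K$, choose labels $y(1),\dots,y(K)$ by fair coins, and let $P$ be uniform on the pairs $(x,y(x))$. For each $x\le K$ with $y(x)=1$, independently set $f(x)=1$ with probability $r$. Set $f=-1$ everywhere else. As $K\to\infty$, the quantity $\alpha\,\mathbf{er}_P(f)+\beta$ tends to $1/2-a$ in probability.

Let $G$ consist of all functions with at most $d-1$ positive points, and let $F=G\cup\{f\}$. On any $d+1$ points $G$ misses more than one labeling, so $F$ has VC dimension at most $d$.

Let $O_0$ be the oracle for $G$ that answers each realizable query with the function that is positive exactly on the query's positive points. Define an oracle $O$ for $F$ that agrees with $O_0$, except that it returns $f$ when $O_0$ says NO and $f$ is consistent. Call such a query *revealing*. A revealing query has at least $d$ distinct positive points, and $f$ is positive on all of them. So, given the labels, any fixed query is revealing with probability at most $r^d$.

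Run the learner with $O_0$, and let $h_0$ be the function that its output computes using $O_0$. The learner sees a bounded number of labels, and $h_0$ is independent of the rest. Hence $\mathbf{er}_P(h_0)\to1/2$ in probability.

Given the labels, this run is independent of $f$. Its training makes a revealing query with probability at most $qr^d$. The expected fraction of points $x\le K$ at which the evaluation of $h_0$ makes a revealing query is also at most $qr^d$.

Now run the learner with $O$, using the same examples and coins, and call the resulting function $h$. The two computations agree until a revealing query occurs. By Markov's inequality, except with probability

$$qr^d(1+2/a)\le3qr^d/a,$$

the functions $h$ and $h_0$ differ on less than an $a/2$ fraction of the points. So with probability at least $1-3qr^d/a-o(1)$,

$$\mathbf{er}_P(h)>\frac12-\frac{3a}4>\alpha\,\mathbf{er}_P(F)+\beta .$$

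The learner fails with probability at most $1/2$ on every instance. Letting $K\to\infty$ gives $q\ge a/(6r^d)\ge a/(6e\theta^d)$, and the claim follows from $12e<33$. $\square$

Recall that $\theta\ge2\beta$. If $1-2\beta\ge1/(2d)$, the factor in front of $\theta^{-d}$ is inverse polynomial. Otherwise $\theta^{-d}\le2$, and the theorem still gives $q\ge1$. Combining this with Theorem 2 yields the main result.

**Corollary 2.** *For all $d\ge1$, $\alpha\ge1$ and $0<\beta<1/2$, and for either kind of oracle, the least cost of an $(\alpha,\beta)$-learner is $\theta^{-d}$ up to a factor $\mathrm{poly}(d,1/\beta)$.*

## 6 Proper Learners

For fixed $\alpha>1$, the cost in Corollary 1 is a function of $d$ times a fixed polynomial in the inverse accuracy. We now show that no proper learner has a cost of this form, and we determine the exponent that it must pay.

**Theorem 4.** *(a) If $1\le\alpha'<\alpha$, there is a constant $C$ such that, given a search oracle, some proper $(\alpha,\beta)$-learner runs in time $(C/\beta)^{d/\alpha'}\,\mathrm{poly}(d,1/\beta)$.*

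*(b) If $1\le\alpha<\alpha''$, there is a constant $c>0$ such that, for $\beta\le c$, the cost $q$ of every proper $(\alpha,\beta)$-learner satisfies*

$$q+1\ge\tfrac12\lfloor c/\beta\rfloor^{\lfloor d/\alpha''\rfloor}.$$

*Proof.* (a) We start with a reduction that is used again in Section 7. Let $\xi=\beta/(4d)$ and $\beta'=\beta-2\xi\ge\beta/2$. Let $\eta$ range over the positive multiples of $\xi/\alpha$, and put

$$b=\alpha\eta+\beta',\qquad p=1-\eta. \tag{5}$$

At most $1/\xi$ of these guesses have $b<1$, and for each of them $p\ge b-\eta\ge\beta/2$. The smallest guess with $\eta>\mathbf{er}_P(F)$ has $b\le\alpha\,\mathbf{er}_P(F)+\beta-\xi$. It is enough to produce, with probability $3/4$, a list containing a member of $F$ with error at most this $b$. Choosing the best member on $O(\xi^{-2}\ln(2\,|\text{list}|))$ fresh examples then loses at most $\xi$, with probability $3/4$. If $b\ge1$, any member of $F$ will do.

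For a guess with $b<1$, run the branching search on $P$ and list the hypothesis obtained at each live node. Let $B$ be a set that contains every sample for which this hypothesis can have error above $b$. If (3) holds and $\eta>\mathbf{er}_P(F)$, the two parts of Lemma 1 show that a live node with sample outside $B$ is found with probability at least $1/(12n)$. So $O(n)$ repetitions suffice, and it remains to verify (3).

Take $B$ to be the set of samples consistent with some $h\in F$ of error above $b$. Fix an integer $K\ge3$ with $\alpha(1-2/K)\ge\alpha'$. We bound $\pi_j$ using a long second sample, as in [15].

Draw $j\ge1$ examples followed by $(K-1)j$ more. If the first $j$ form a member of $B$, then with probability at least $1/2$ a witness $h$ errs on at least $\ell=\lfloor b(K-1)j\rfloor$ of the others. This holds because a binomial median is at least the floor of the mean.

Now fix all $Kj$ examples and a labeling that makes at least $\ell$ errors on them. A random permutation puts none of these errors among the first $j$ positions with probability at most

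$$\Big(1-\frac\ell{Kj}\Big)^j\le\Big(1-b+\frac bK+\frac1{Kj}\Big)^j\le e\Big(1-b+\frac bK\Big)^j,$$

where we used $1-b+b/K\ge1/K$. By (1) with $t=b/(2K^2)$, there are at most $(2K^2/b)^d(1+b/K)^j$ labelings. Therefore, for all $j\ge0$,

$$\pi_j\le D(1-b')^j,\qquad\text{where }D=6(4K^2/\beta)^d\text{ and }b'=b(1-2/K).$$

We have $b'\ge\alpha'\eta+\beta/6$, so $s=\eta/b'\le1/\alpha'\le1$. Since $\pi_j\le1$ and $(1-b')^s\le1-sb'=p$,

$$\pi_j\le\pi_j^{\,s}\le D^{1/\alpha'}p^j.$$

Also $\pi_n/p^n\le De^{-\beta n/6}$. Hence (3) holds with $A=D^{1/\alpha'}$ and $n=\mathrm{poly}(d,1/\beta)$.

(b) Let $c=(1-\alpha/\alpha'')/2$, $k=\lfloor d/\alpha''\rfloor<d$ and $N=d\lfloor c/\beta\rfloor$. Let $P$ be uniform on $\{1,\dots,N\}$, with every label equal to $-1$. Let $G$ consist of the functions whose positive set is a $d$-subset of $\{1,\dots,N\}$. Let $f$ be positive exactly on a random $k$-subset $E$.

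The class $F=G\cup\{f\}$ has VC dimension at most $d$. Members of $G$ have error $d/N>\alpha k/N+\beta$, so the learner must output $f$.

Fix an oracle $O_0$ for $G$, and define $O$ and revealing queries as in Theorem 3. A revealing query labels all but fewer than $d$ of the $N$ points negative, since otherwise $E$ could be extended to a consistent $d$-set. The remaining points must contain $E$. So a fixed query is revealing with probability at most $\binom dk/\binom Nk\le(d/N)^k$. A fixed output equals $f$ with no greater probability.

The run with $O_0$ is independent of $E$, and agrees with the run with $O$ until a revealing query. The learner therefore succeeds with probability at most $(q+1)(d/N)^k$, and this must be at least $1/2$. $\square$

## 7 Learning with Half-Spaces

Let $F$ be the class of functions $h_w(x)=\mathrm{sign}(w\cdot(x,1))$ on $\mathbf R^{d-1}$, with $w\in\mathbf R^d$. It has VC dimension $d$. Here we implement the oracle ourselves, so we can choose which consistent hypothesis it returns. A good choice avoids the penalty of Theorem 4.

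**Theorem 5.** *There is a proper $(\alpha,\beta)$-learner for half-spaces in $\mathbf R^{d-1}$ whose running time is $\theta^{-d}$ times a polynomial in $d$, $1/\beta$ and the bit length of an example.*

*Proof.* We use the reduction from Theorem 4(a). Add the two constant functions to the list. One of them has error at most $1/2$, so we need only consider guesses (5) with $b\le1/2$.

Let $J=\lceil2(d+1)/b\rceil$. Attach to each example $(x,y)$ an independent uniform $u\in\{1,\dots,4^J\}$, regarded as a part of the instance that $F$ ignores. Associate with the example the constraint

$$a\cdot w\ge u,\qquad\text{where }a=y\,(x,1).$$

A sample $S$ is realizable exactly when its constraints are feasible, since a consistent half-space can be shifted slightly and its vector rescaled. Our oracle returns the feasible vector $w(S)$ of least Euclidean norm. Convex quadratic programs can be solved exactly in polynomial time [17], so this oracle is efficient.

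Let $v(w)$ be the probability that $w$ violates a fresh constraint. Then $\mathbf{er}_P(h_w)\le v(w)$, so we may take $B$ to be the set of realizable $S$ with $v(w(S))>b$. We claim that for all $j$ and all $0<t\le1$,

$$\pi_j\le4J(d+1)\,t^{-d}(1-b+bt)^j. \tag{6}$$

This is a variant of the sampling bounds of Clarkson and Shor [7] and of Campi and Garatti [6]. We prove it directly.

Call a sequence of $k$ constraints a *basis* if two conditions hold:

- the vectors $a_1,\dots,a_k$ are linearly independent, so that $k\le d$;
- the unique $w$ in their span with $a_i\cdot w=u_i$ for all $i$ is a combination of them with positive coefficients.

The empty sequence is a basis, with $w=0$. A *basis of $S$* is a subsequence that is a basis and whose vector $w$ satisfies all of $S$. By the Karush–Kuhn–Tucker conditions and Carathéodory's theorem, every realizable $S$ has a basis, and every basis of $S$ has vector $w(S)$.

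If the constraints that are tight at $w(S)$ have linearly independent vectors, the basis of $S$ is unique. To handle the other case, condition on the vectors $a_i$ and fix one nontrivial linear relation for each dependent subset. Such a subset can be tight at a common point only if its values $u_i$ obey the same relation, which has probability at most $4^{-J}$. So a sample of size $j\le J$ has more than one basis with probability at most $2^{-J}$. It never has more than $2^J$ bases, so its expected number of bases is at most 2.

Let $\nu_k(I)$ be the probability that $k$ random constraints form a basis whose vector has $v(w)\in I$. Define a measure $\omega_k$ on $(b,1]$ by $d\omega_k=v^{-k}d\nu_k$. Put $\psi_{j,k}(v)=\binom jkv^k(1-v)^{j-k}$, which is zero for $j<k$. In a sample of size $j$, the expected number of bases of size $k$ with $v>b$ is

$$\int\psi_{j,k}(v)\,d\omega_k(v). \tag{7}$$

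We have shown that (7) is at most 2 when $j\le J$.

In independent trials with success probability $v$, the quantity $v\,\psi_{j,k}(v)$ is the probability that success number $k+1$ occurs at trial $j+1$. For $v>b$ this waiting time has mean $(k+1)/v\le J/2$. Markov's inequality gives $\sum_{j<J}\psi_{j,k}(v)\ge1/2$. Summing (7) over $j<J$ now shows that $\omega_k$ has total mass at most $4J$.

For every $j$ and every $v>b$, the binomial theorem gives

$$\psi_{j,k}(v)\le t^{-k}(1-v+vt)^j\le t^{-d}(1-b+bt)^j.$$

Since $\pi_j$ is at most the sum of (7) over $k\le d$, claim (6) follows.

Finally, take $t=1-\eta/b$, so that $1-b+bt=p$. As $b\le1/2$,

$$t=1-\frac{1-\beta'/b}\alpha\ge1-\frac{1-2\beta'}\alpha=\theta-\frac\beta{d\alpha}.$$

By (2) and (6), $\pi_j\le Ap^j$ with $A=8J(d+1)\theta^{-d}$. Applying (6) with $t/2$ in place of $t$, and using $b-\eta\ge\beta/2$, gives $\pi_n/p^n\le2^dAe^{-\beta n/4}$. So (3) holds with $n=\mathrm{poly}(d,1/\beta)$, which completes the proof. $\square$

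**Corollary 3.** *Given $m$ labeled rational points in $\mathbf R^{d-1}$ and $\alpha>1$, one can find, with probability at least $1/2$, a half-space that makes at most $\alpha$ times the minimum number of mistakes. The running time is $(\alpha/(\alpha-1))^d$ times a polynomial in the input size and $1/(\alpha-1)$.*

*Proof.* Linear programming handles the case in which the minimum is zero. Otherwise apply Theorem 5 to the uniform distribution on the points, with

$$\alpha_0=\alpha-\frac{\alpha-1}{2d},\qquad\beta=\min\Big\{\frac14,\frac{\alpha-\alpha_0}m\Big\}.$$

Since the minimum is at least one, the additive term is absorbed by the gap between $\alpha_0$ and $\alpha$. Also $1-1/\alpha_0\ge(1-1/\alpha)(1-\frac1{2d})$, which gives the time bound. $\square$

In particular, a 2-approximation takes time $2^d$ times a polynomial. For comparison, the $(1+\epsilon)$-approximation of Aronov and Har-Peled [3] takes time $m(\epsilon^{-2}\log m)^{O(d)}$. Their bound has the better dependence on $m$ in fixed dimension, and ours has the better dependence on $d$.
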